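# Tracking the Sun with a whole solar field: a tight trade-off between rotational movements and production range

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Every rotation of a parabolic trough wears its joints, so a Concentrated Solar Power plant should meet its production targets with few movements. Existing algorithms for this task schedule a single collector, whereas the plant receives the sum of hundreds. We study a field of $N$ different collectors under arbitrary weather. Outputs are known in advance on a grid of times and positions and lie in $[0,1]$. Collectors may rotate in both directions, and movements are counted over the whole field. Suppose that the output of a collector held at any fixed position has at most $k$ peaks during the day. For any $\varepsilon\in(0,1]$ and any feasible production range, we compute in polynomial time a schedule that uses at most $1+\varepsilon$ times the minimum number of movements and is always within $O(\sqrt{k/\varepsilon})$ of the range. This error depends neither on $N$ nor on the length of the horizon. It is optimal up to an absolute constant: for all fixed $k$ and $\varepsilon$ with $k/\varepsilon$ large enough, an error of $c\sqrt{k/\varepsilon}$ is NP-hard to achieve. Under constant weather, the maximal energy that $M$ movements can collect can be delivered as constant power, up to the same error, with $(1+\varepsilon)(M+N)$ movements. The algorithms rest on a discrepancy theorem for signs that may change a few times, and the lower bounds on the variation-norm Carleson theorem.

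## 1. Introduction

A Concentrated Solar Power (CSP) plant with parabolic troughs follows the Sun by rotating its collectors in discrete steps. Each step loads the joints that carry the heat transfer fluid, and a broken joint causes a leak. Díaz-Báñez et al. (2024) turned this concern into two optimization problems. Minimum Tracking Motion (MTM) asks for the fewest movements that keep production inside a range. Maximal Energy Collection (MEC) asks for the most energy under a budget of movements. In their model the weather is constant, and optical errors may give the response of the collector several peaks. Díaz-Báñez et al. (2025) then solved both problems under variable weather on a grid.

Both works schedule one collector. The range that the power block accepts, however, constrains the sum of all collectors, and this changes the problem. Consider $N$ identical collectors whose outputs decay linearly from 1 to 0 between movements. If they move together, production swings by $N$. If they take turns, it swings by 1, at the same rate of wear. A real field has no such symmetry, since each collector has its own defects and clouds affect them differently. Keeping the sum in a narrow range then means arranging cancellations among many irregular signals, at all instants at once, while rarely touching any of them.

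This paper determines, up to constant factors, how accurately this can be done in polynomial time with a nearly optimal number of movements.

### 1.1. Contributions

Production is measured in units of the largest output of one collector. Outputs are known in advance, rotations in both directions are allowed, and the budget is the total number of movements in the field. The parameter $k$ bounds the number of peaks in the output of a stationary collector, and $0<\varepsilon\le1$.

- **An algorithm for the whole field.** For any feasible instance on a grid, with arbitrary weather, we compute in polynomial time a schedule with at most $1+\varepsilon$ times the optimal number of movements that misses the range by $O(\sqrt{k/\varepsilon})$ (Theorem 6). The constant is absolute, so the bound is the same for fields of every size and horizons of every length.

- **A matching hardness result.** There is an absolute $c>0$ such that error $c\sqrt{k/\varepsilon}$ is NP-hard to achieve with that number of movements. This holds for all fixed $k$ and $\varepsilon$ with $k/\varepsilon$ above an absolute constant, and includes unimodal collectors (Theorem 11).

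- **Energy can be delivered as constant power.** Under constant weather, with arbitrary rational step lengths, let $E^*$ be the maximal energy that $M$ movements collect over a horizon $\omega$. With $(1+\varepsilon)(M+N)$ movements, production can be held within $O(\sqrt{k/\varepsilon})$ of a constant that is at least $E^*/\omega-1$ (Theorem 7). The factor $\sqrt k$ is necessary, with no complexity assumption (Theorem 10).

The upper bounds come from a statement that does not involve solar geometry (Theorem 4). Functions bounded by 1, with total variation $V$, can be given signs that change $O(V/D^2)$ times in all, so that the signed sum is always $O(D)$. Here $D\ge1$ is arbitrary.

### 1.2. Overview

Section 2 discusses earlier work and Section 3 defines the problems. Section 4 proves the balancing theorem. Section 5 derives the algorithms for variable weather, and Section 6 treats constant weather. Section 7 proves the hardness result, and Section 8 lists limitations and open questions.

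## 2. Related work

For one collector and constant weather, Díaz-Báñez et al. (2024) solve MTM in linear time and MEC in pseudo-polynomial time. They also show that some optimal MEC solution has, with one exception, only intervals that begin and end at edges of the irradiance function. We use a fractional form of this observation in Section 6. Díaz-Báñez et al. (2025) reduce the problems with variable weather to paths in a grid, and we adopt their grid model. Applying their dynamic programs to a field would require a number of states exponential in $N$.

Many units coupled by one constraint per period is the setting of classical power scheduling. There the Shapley–Folkman lemma leaves up to $\min(N,T)$ units fractional, where $T$ is the number of periods (Aubin and Ekeland, 1976; Bertsekas et al., 1983). Rounding the units independently at random gives error $O(\sqrt{N\log T})$. These methods need no extra movements, but their errors grow with the instance. Fink (2020) obtains an error independent of $N$ for on/off heat pumps, in a peak shaving model that does not count switches.

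Our rounding uses the partial coloring method (Beck, 1981; Spencer, 1985), in the algorithmic form of Lovett and Meka (2015) and Levy et al. (2017). The closest argument is that of Spencer, Srinivasan and Tetali (manuscript). For the prefixes of $k$ permutations of $n$ elements, they color half of the elements with discrepancy $O(\sqrt k)$, and all of them with $O(\sqrt k\log n)$. Lemma 2 adapts their dyadic argument. For permutations the logarithm is unavoidable (Newman et al., 2012). Our new step is to remove it by cutting the uncolored functions into ever smaller pieces. The passage from signs to general fractional solutions follows the binary rounding of Lovász et al. (1986). Changes of sign also appear in the online vector balancing of Gupta et al. (2022), where vectors are inserted and deleted.

The hardness proof builds on Charikar et al. (2011), who amplify set splitting with an orthogonal matrix. Their signs are fixed, whereas a schedule may change signs from one row of the matrix to the next. We control these changes with the theorem of Oberlin et al. (2012).

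## 3. Problem formulation

Write $[T]=\{1,\dots,T\}$ for the time slots. A *field* consists of $N$ collectors. Collector $j$ has a finite set of positions $X_j$ and a table of rational outputs $F_j\colon[T]\times X_j\to[0,1]$, which includes both optics and weather.

A *trajectory* of collector $j$ is a map $x\colon[T]\to X_j$, and its *output* is $t\mapsto F_j(t,x(t))$. A *stop* is a maximal interval on which $x$ is constant. As in Díaz-Báñez et al. (2024), we count one *movement* per stop. A *schedule* assigns a trajectory $x_j$ to each collector. Its number of movements is the sum over all collectors, and its *production* is

$$P(t)=\sum_{j=1}^N F_j(t,x_j(t)).$$

Given a range $[u_1(t),u_2(t)]$ for each slot, the *deviation* of the schedule is the largest distance from $P(t)$ to this range.

**Problem 1.** *(Field-MTM): Given a field and ranges, find a schedule of deviation zero with the minimum number of movements.*

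**Problem 2.** *(Field-MEC): Given a field, ranges and an integer $M$, find a schedule of deviation zero with at most $M$ movements that maximizes the energy $\sum_tP(t)$.*

Feasibility contains Subset Sum already for $T=1$, so some deviation must be allowed. The question is how much.

The *variation* of a sequence $d$ is $\operatorname{var}(d)=\sum_t|d(t+1)-d(t)|$. A *peak* of a sequence or step function is a maximal run of equal values that is higher than each of its at most two neighbors. The field is *$k$-modal* if every sequence $F_j(\cdot,x)$ has at most $k$ peaks. Such a sequence has variation at most $2k$, and a change of position adds at most 1. Hence

$$\text{the output of a trajectory with } m \text{ stops has variation at most } 3km. \tag{1}$$

All constants, including those hidden in $O(\cdot)$, are absolute.

## 4. Balancing with few sign changes

### 4.1. Two rounding steps

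We use the following form of the partial coloring lemma. It is Theorem 1 of Levy et al. (2017), applied to the vectors $\pm a_r/\|a_r\|_2$. Running times are understood as in that paper.

**Theorem 1** (Levy et al., 2017). *Let $a_r\in\mathbb R^n$ and $\lambda_r\ge0$ be finitely many vectors and numbers with $\sum_r e^{-\lambda_r^2/16}\le n/64$, and let $z\in[-1,1]^n$. A deterministic polynomial-time algorithm finds $z'\in[-1,1]^n$, with at least $n/2$ coordinates equal to $\pm1$, such that $|\langle a_r,z'-z\rangle|\le C_0\lambda_r\|a_r\|_2$ for all $r$.*

**Lemma 2.** *Let $n\ge128$, let $d_1,\dots,d_n\colon[T]\to[-1,1]$ have total variation $V=\sum_i\operatorname{var}(d_i)$, and let $z\in[-1,1]^n$. In polynomial time one can find $z'\in[-1,1]^n$, with at least $n/2$ coordinates equal to $\pm1$, such that for all $t$*

$$\Big|\sum_i(z_i'-z_i)d_i(t)\Big|=O\big(\sqrt{V/n}\big).$$

*Proof.* If $V=0$, apply Theorem 1 to the single vector $(d_i(1))_i$ with $\lambda=0$. Otherwise, join the points $(d_i(t))_i$, $t\in[T]$, by segments. Parametrize the resulting curve by $\ell_1$-length as $\Gamma\colon[0,V]\to[-1,1]^n$. Put $q=\lfloor n/128\rfloor$ and $\ell=V/q\le256V/n$. Let $H\ge0$ be the least integer with $2^{-H}\ell\le\sqrt\ell$. Apply Theorem 1 to the following vectors.

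- Level 0 consists of $\Gamma(r\ell)$ for $0\le r<q$, with $\lambda=0$.
- Level $h\in[H]$ consists of $\Gamma(r2^{-h}\ell)-\Gamma((r-1)2^{-h}\ell)$ for odd $r<2^hq$, with $\lambda=5h$.

There are polynomially many vectors, since $\ell\le512T$. The hypothesis holds because $q+\sum_{h\ge1}2^{h-1}q\,4^{-h}\le2q\le n/64$. A vector of level $h\ge1$ has $\ell_1$-norm at most $2^{-h}\ell$ and entries of size at most 2. Its Euclidean norm is therefore at most $\sqrt{2^{1-h}\ell}$.

For $\tau\in[0,V)$, round $\tau$ down to multiples of $\ell,\ell/2,\dots,2^{-H}\ell$. This writes $\Gamma(\tau)$ as a sum of at most one vector from each level and a remainder of $\ell_1$-norm at most $\sqrt\ell$. Hence

$$|\langle\Gamma(\tau),z'-z\rangle|\le\sum_{h\ge1}5C_0h\sqrt{2^{1-h}\ell}+2\sqrt\ell=O(\sqrt\ell).$$

By continuity this also holds at $\tau=V$. $\square$

Plain iteration of Lemma 2 loses a logarithm. To make the errors decrease, we will cut the functions in time.

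**Definition 1.** *A piece $p$ consists of an index $i$, an interval $I_p\subseteq[T]$ and a weight $z_p\in[-1,1]$. Its function $d_p$ equals $d_i$ on $I_p$ and zero elsewhere. Its height is $\max|d_p|$, and its inner variation is the variation of $d_i$ restricted to $I_p$.*

Cutting lowers the inner variation, but it creates jumps as large as the height. Pieces that are high and nearly constant therefore need a different treatment.

**Lemma 3.** *Let $A>0$. Consider $n$ pieces of inner variation at most $A$, with $A/4\le|d_p|\le A$ on $I_p$. In polynomial time one can find signs $\sigma_p(t)\in\{\pm1\}$, with at most $12n$ changes in total, such that $|\sum_p(\sigma_p(t)-z_p)d_p(t)|\le2A$ for all $t$.*

*Proof.* Put $d_p(0)=0$, start with all signs equal to $+1$, and process the slots in order. At slot $t$ let $\Delta=\sum_p(\sigma_p-z_p)d_p(t)$. While $|\Delta|>2A$, choose a term that has the sign of $\Delta$, and flip $\sigma_p$. The nonzero factor $\sigma_p-z_p$ had the sign of $\sigma_p$, so $\sigma_pd_p(t)$ had the sign of $\Delta$. The flip thus lowers $|\Delta|$ by $2|d_p(t)|\in[A/2,2A]$.

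Passing from $t-1$ to $t$ raises $|\Delta|$ by at most $2\sum_p|d_p(t)-d_p(t-1)|$. These increases add up to at most $6An$, so there are at most $12n$ flips. $\square$

### 4.2. The approach

**Theorem 4.** *Let $d_1,\dots,d_n\colon[T]\to[-1,1]$ have total variation $V$, and let $v\ge1$. In polynomial time one can find $\sigma_1,\dots,\sigma_n\colon[T]\to\{\pm1\}$, with at most $101V/v$ sign changes in total, such that*

$$\max_t\Big|\sum_i\sigma_i(t)d_i(t)\Big|=O(\sqrt v).$$

*Proof.* For each $i$ we maintain a partition of $[T]$ into pieces. A piece is *open* until it receives its final signs, and *closed* afterwards. When an open piece is cut, its parts inherit its weight. We follow the sum

$$\Sigma(t)=\sum_{p\text{ open}}z_pd_p(t)+\sum_{p\text{ closed}}\sigma_p(t)d_p(t),$$

which cuts do not alter. Initially each index has one piece, of weight 0, so $\Sigma=0$.

A *halving* applies Lemma 2 to the open pieces and closes those of weight $\pm1$ with that constant sign. As soon as fewer than 128 pieces are open, we close them with sign $+1$ and stop. This last step changes $\Sigma$ by at most 256.

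*Preparation.* Put $m=V/v$. Perform halvings while more than $m$ pieces are open. A halving on $n'$ pieces changes $\Sigma$ by $O(\sqrt{V/n'})$. The values of $n'$ exceed $m$ and decrease by a factor of at least 2 each time, so the total change is $O(\sqrt v)$.

Next, cut the open pieces from left to right into maximal parts of inner variation at most $v$. A part, together with the step across the cut that ends it, accounts for more than $v$ of the variation. So there are at most $m$ cuts, and at most $2m$ open pieces remain.

*Phases.* For $r\ge0$ put

$$m_r=2^{1-r}m,\qquad v_r=2^{-r}v,\qquad A_r=\min(1,4v_r).$$

Phase $r$ starts with at most $m_r$ open pieces, each of inner variation at most $v_r$ and height at most $A_r$. This holds for $r=0$. The phase has three steps.

(a) Cut each open piece after its longest initial part of inner variation at most $v_{r+1}$. The remaining part, if any, also has inner variation at most $v_{r+1}$. This makes at most $m_r$ cuts and leaves at most $2m_r$ pieces.

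(b) Close all open pieces of height greater than $A_{r+1}$ by Lemma 3, with $A=A_r$. To check its hypotheses, note that if such a piece exists then $A_{r+1}<1$. Hence $A_{r+1}=4v_{r+1}\ge A_r/2$. The inner variation of the piece is at most $v_{r+1}\le A_r$, and on its interval $|d_p|>A_{r+1}-v_{r+1}\ge A_r/4$. This step uses at most $24m_r$ sign changes and changes $\Sigma$ by at most $2A_r\le4\sqrt{v_r}$.

(c) Perform two halvings. Every open piece now has $\operatorname{var}(d_p)\le v_{r+1}+2A_{r+1}\le9v_{r+1}$, so $\Sigma$ changes by $O(\sqrt{v_r})$. At most $2m_r/4=m_{r+1}$ pieces stay open, as the next phase requires.

The process stops after $O(\log(m+2))$ phases, with $|\Sigma|=O(\sum_r\sqrt{v_r})=O(\sqrt v)$. Signs change only at cuts and in step (b). Their number is at most $m+25\sum_rm_r=101m$. $\square$

## 5. Tracking under variable weather

### 5.1. Rounding a fractional schedule

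**Definition 2.** *A fractional schedule assigns to each collector an explicit list of trajectories with rational probabilities. Its number of movements $\bar M$ and its production $\bar P(t)$ are the expected values. Its variation $\bar V$ is the expected sum of the variations of the $N$ outputs.*

**Theorem 5.** *Given a fractional schedule and $\beta\in(0,1]$, one can compute in polynomial time a schedule with at most $\bar M+\beta\bar V$ movements and*

$$\max_t|P(t)-\bar P(t)|=O\big(1/\sqrt\beta\big).$$

*In every slot, each collector is at a position that one of its listed trajectories uses in that slot.*

*Proof.* Let $2^{l_0}$ be the least power of two that is at least the total number of listed trajectories. Round all probabilities down to multiples of $2^{-l_0}$. For each collector, give the removed mass to a listed trajectory that minimizes its number of stops plus $\beta$ times the variation of its output. This does not increase $\bar M+\beta\bar V$, and it changes $\bar P(t)$ by at most 1.

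Say that a fractional schedule has *level* $l$ if each collector has $2^l$ equally likely trajectories, with repetitions allowed. We have one of level $l_0$, and we lower the level one unit at a time. Denote the movements, variation and production at level $l$ by $M_l$, $V_l$ and $P_l$. Put

$$\beta_l=2^{-l-1}\beta,\qquad \alpha_l=\prod_{h=1}^l(1+\beta_h)-1 .$$

Then $\alpha_0=0$ and $\alpha_l\le e^{\beta/2}-1\le\beta$.

At level $l\ge1$, split the trajectories of each collector into pairs. For pair $i$, let $d_i$ be the first output minus the second. These functions have total variation at most $2^lV_l$. Theorem 4, with $v=202/\beta_l$, gives signs $\sigma_i$ with at most $2^{l-1}\beta_lV_l$ changes.

From pair $i$ we form two trajectories. The *plus* trajectory follows the first member where $\sigma_i=1$ and the second elsewhere. The *minus* trajectory does the opposite. Keeping all the plus trajectories, or all the minus trajectories, gives two fractional schedules of level $l-1$. Their productions are

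$$P_l(t)\pm2^{-l}\sum_i\sigma_i(t)d_i(t)=P_l(t)+O\big(2^{-l/2}/\sqrt\beta\big). \tag{2}$$

At a step where $\sigma_i$ does not change, the two new trajectories make the same two transitions as the old ones. At a sign change, each gains at most one stop and one unit of variation. So the average of the two candidates has at most $M_l+\beta_lV_l$ movements, and variation at most $(1+\beta_l)V_l$. Keep the candidate with the smaller value of $M_{l-1}+\alpha_{l-1}V_{l-1}$. Then

$$M_{l-1}+\alpha_{l-1}V_{l-1}\le M_l+\big(\beta_l+\alpha_{l-1}(1+\beta_l)\big)V_l=M_l+\alpha_lV_l .$$

At level 0 we have a schedule with $M_0\le M_{l_0}+\beta V_{l_0}\le\bar M+\beta\bar V$. The errors in (2) add up to $O(1/\sqrt\beta)$. $\square$

### 5.2. The algorithm

**Theorem 6.** *There is an absolute constant $C$ with the following property. Given a $k$-modal field and $\varepsilon\in(0,1]$, put $D=C\sqrt{k/\varepsilon}$. One can compute in polynomial time:*

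1. *if Field-MTM is feasible with optimum $M^*$, a schedule with at most $(1+\varepsilon)M^*$ movements and deviation at most $D$;*
2. *if Field-MEC with budget $M$ is feasible with optimum $E^*$, a schedule with at most $(1+\varepsilon)M$ movements, deviation at most $D$, and average production at least $E^*/T-D$.*

*Proof.* For collector $j$, form a layered graph with vertices $(t,x)$ and all arcs between consecutive layers. An arc costs 1 if it changes the position, and 0 otherwise. Add a source, joined to the first layer by arcs of cost 1. Paths from the source to the last layer are the trajectories, and their costs are the numbers of stops.

Consider one unit flow in each of these graphs. The total cost is linear in the flows. So is the production $\bar P(t)$, in which $F_j(t,x)$ is weighted by the flow through $(t,x)$. Impose $u_1(t)\le\bar P(t)\le u_2(t)$ for all $t$. For the first problem, minimize the cost. For the second, bound the cost by $M$ and maximize $\sum_t\bar P(t)$. In both cases we have a linear relaxation of polynomial size.

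Decomposing an optimal solution into paths gives a fractional schedule of polynomial size. By (1), $\bar V\le3k\bar M$. Apply Theorem 5 with $\beta=\varepsilon/(3k)$. $\square$

**Remark 1.** *Running the algorithm on the narrower ranges $[u_1+D,u_2-D]$, when these are feasible, gives deviation zero for the original ranges. The number of movements is then at most $1+\varepsilon$ times the optimum for the narrower ranges.*

**Remark 2.** *If the weather is a factor $w(t)\in(0,1]$ common to all collectors, one can divide the outputs and the ranges by it. Then $k$ counts only optical peaks, however irregular the weather is.*

## 6. Constant weather

We now return to the continuous model of Díaz-Báñez et al. (2024), with $N$ collectors. Collector $j$ has a step function $f_j\colon[0,\omega)\to[0,1]$, its *profile*. At time $t\in[0,\omega)$ and position $x$, its output is $f_j(t-x)$. The *offset* $t-x$ must stay in $[0,\omega)$.

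During a stop the offset sweeps an interval $I$, of *gain* $g_j(I)=\int_If_j$. A trajectory is thus a sequence of intervals of total length $\omega$. For $M\ge N$, let $E^*(M)$ be the supremum of $\int_0^\omega P$ over schedules with at most $M$ movements. For $N=1$ this is the value of the original MEC problem.

### 6.1. From energy to constant power

No schedule with $M$ movements can guarantee more than $E^*(M)/\omega$ at every instant. The next theorem nearly attains this bound.

**Theorem 7.** *Suppose that the profiles have at most $k$ peaks, and rational edges and values given in binary. Let $M\ge N$ and $\varepsilon\in(0,1]$. In time polynomial in the input size and in $M$, one can compute a number $\Lambda\ge E^*(M)/\omega-1$ and a schedule with at most $(1+\varepsilon)(M+N)$ movements such that*

$$|P(t)-\Lambda|=O\big(\sqrt{k/\varepsilon}\big)\qquad\text{for all }t\in[0,\omega).$$

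*Proof.* Call a nonempty interval *discrete* if both of its ends are edges of the profile. We claim that for any interval $J$ there are weights $a_I\ge0$ on discrete intervals with

$$\sum_Ia_I\le1,\qquad\sum_Ia_I|I|=|J|,\qquad\sum_Ia_Ig_j(I)=g_j(J).$$

If $J$ lies within one step $I$, take $a_I=|J|/|I|$. Otherwise, move each end of $J$ at random to one of the two edges of its step, preserving its expectation. Let $a_I$ be the probability of obtaining $I$. The primitive of $f_j$ is affine on each step, so the expected length and gain are unchanged. This proves the claim.

Consider the following linear program over discrete intervals:

$$\max\sum_{j,I}p_{jI}\frac{g_j(I)}{|I|}\quad\text{s.t.}\quad\sum_Ip_{jI}=1\ \ (j\in[N]),\qquad\sum_{j,I}p_{jI}\frac{\omega}{|I|}\le M,\qquad p\ge0 .$$

Given a schedule with at most $M$ movements, let $p_{jI}$ be the sum of $a_I|I|/\omega$ over the stops of collector $j$. This is a feasible solution whose value is the average production. Hence the optimum is at least $E^*(M)/\omega$.

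An optimal vertex has at most $N+1$ nonzero variables. So every collector uses one interval, except possibly one that uses two. Give that collector the longer of its two intervals. We obtain intervals $I_1,\dots,I_N$ with

$$\sum_j\frac{\omega}{|I_j|}\le M,\qquad\Lambda:=\sum_j\frac{g_j(I_j)}{|I_j|}\ge\frac{E^*(M)}{\omega}-1 .$$

We may assume that $k$ is at most the total number of steps. Put $q=2kN$. Let collector $j$ sweep $I_j$ periodically, with a phase chosen uniformly among the $q$ multiples of $|I_j|/q$ in $[0,|I_j|)$. At any time, the $q$ possible offsets lie one in each of $q$ equal parts of $I_j$. Their mean output therefore differs from $g_j(I_j)/|I_j|$ by at most $2k/q$, and so $|\bar P(t)-\Lambda|\le1$.

Taken together, the $q$ trajectories change position once at each multiple of $|I_j|/q$ in $(0,\omega)$. Hence $\bar M\le\sum_j(1+\omega/|I_j|)\le M+N$. As in (1), $\bar V\le3k\bar M$.

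Cut $[0,\omega)$ wherever one of the listed trajectories changes position or output. This gives polynomially many slots. Theorem 5 with $\beta=\varepsilon/(3k)$ gives the schedule, and its last assertion ensures that the offset of collector $j$ stays in $I_j$. $\square$

### 6.2. A lower bound

By Parseval's identity, a sum of $n$ unit waves of different frequencies is somewhere of size at least $\sqrt n$. We need this to remain true when the coefficients may change a few times. Write $e(x)=e^{2\pi ix}$. We use the case $p=r=3$ of Theorem 1.1 of Oberlin et al. (2012).

**Theorem 8** (Oberlin et al., 2012). *For $\psi\in L^3(\mathbb R/\mathbb Z)$, let $S_n\psi(x)=\sum_{|t|\le n}\hat\psi(t)e(tx)$. Then*

$$\Big\|\sup_{n_0<n_1<\dots<n_r}\Big(\sum_{h=1}^r|S_{n_h}\psi-S_{n_{h-1}}\psi|^3\Big)^{1/3}\Big\|_{3}=O(\|\psi\|_3),$$

*where the supremum is taken pointwise over all finite increasing sequences of nonnegative integers.*

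**Lemma 9.** *For $1\le j<L$, let $y_j\colon\{0,\dots,L-1\}\to\mathbb C$ satisfy $|y_j|\le1$. Suppose that $y_j(t)\ne y_j(t+1)$ for at most $s$ pairs $(j,t)$. Put $\Phi(t)=\sum_jy_j(t)e(jt/L)$. If $|\Phi(t)-b|\le B+\mu_t$ for all $t$, where $b\in\mathbb C$ and $B,\mu_t\ge0$, then*

$$\sum_j|y_j(0)|^2\le B\sqrt L+\sum_t\mu_t+O\big(s^{2/3}L^{1/3}\big).$$

*Proof.* Let $G(t)=\sum_j\overline{y_j(0)}\,e(-jt/L)$. Then $\sum_tG(t)=0$ and $|G|\le L$. By Parseval's identity and the Cauchy–Schwarz inequality, $\frac1L\sum_t|G(t)|\le\sqrt L$. Hence

$$\Big|\frac1L\sum_t\Phi(t)G(t)\Big|\le B\sqrt L+\sum_t\mu_t .$$

On the other hand, orthogonality gives

$$\frac1L\sum_t\Phi(t)G(t)=\sum_j|y_j(0)|^2+\sum_j\frac1L\sum_t\big(y_j(t)-y_j(0)\big)G(t)e(jt/L). \tag{3}$$

For an interval $I\subseteq\{0,\dots,L-1\}$, put $\psi_I(x)=\frac1L\sum_{t\in I}G(t)e(tx)$. Let $W(x)$ be the maximum of $(\sum_I|\psi_I(x)|^3)^{1/3}$ over families of disjoint intervals.

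Suppose that $y_j$ changes $s_j$ times. Then $y_j-y_j(0)$ is zero before the first change, and is a constant of size at most 2 on each of the next $s_j$ intervals. By Hölder's inequality, used twice, the last term of (3) has size at most

$$2\sum_js_j^{2/3}W(j/L)\le2s^{2/3}\Big(\sum_jW(j/L)^3\Big)^{1/3}.$$

It remains to show that $\sum_jW(j/L)^3=O(L)$.

Let $\mathcal F_n(x)=\sum_{|t|<n}(1-|t|/n)e(tx)\ge0$ be the Fejér kernel. Put $K=2\mathcal F_{2L}-\mathcal F_L$ and $K^*=2\mathcal F_{2L}+\mathcal F_L$. Then $|K|\le K^*$, and $\hat K(t)=1$ for $|t|\le L$. Moreover,

$$\int_0^1K^*=3,\qquad\frac1L\sum_{j=0}^{L-1}K^*(x-j/L)=3+2\cos(2\pi Lx)\le5. \tag{4}$$

Define $\psi(x)=\frac1L\sum_j\overline{y_j(0)}K(x-j/L)$. Then $|\psi|\le5$, and $\hat\psi(t)=G(t)/L$ for $0\le t<L$. The function $e(2Lx)\psi(x)$ has only positive frequencies, so each $e(2Lx)\psi_I(x)$ is a difference of two of its partial sums. Theorem 8 gives $\|W\|_3=O(1)$.

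Finally, $\psi_I=\psi_I*K$. Minkowski's inequality gives $W\le W*K^*$, and then Hölder's inequality gives $W^3\le9\,(W^3*K^*)$. Summing over $x=j/L$ and using (4), we get $\sum_jW(j/L)^3\le45L\|W\|_3^3=O(L)$. $\square$

**Theorem 10.** *There is an absolute $c>0$ with the following property. For all integers $a\ge1$ and $k\ge a/c$, there is a field of $N$ profiles with at most $k$ peaks in which no schedule with at most $aN$ movements keeps production within $c\sqrt{k/a}$ of a constant.*

*Proof.* Let $q=C_1a$, where $C_1$ is a large absolute integer. Put $N=\lfloor(k-1)/q\rfloor$, $L=3N$ and $\omega=qL$. For $j\in[N]$ define

$$f_j(\theta)=\tfrac12+\tfrac12\cos\big(2\pi j\lfloor\theta\rfloor/L\big).$$

This profile has at most $jq+1\le k$ peaks.

Suppose that a schedule with at most $aN$ movements stays within $D$ of a constant. Divide the horizon into $q$ blocks of length $L$, and choose one with at most $aN/q$ changes of position. At its integer times put $y_j(t)=e(-j\lceil x_j(t)\rceil/L)$ and $y_{L-j}=\overline{y_j}$ for $j\in[N]$. Set the other coefficients to zero. Then $\Phi(t)=4P(t)-2N$, and Lemma 9 gives

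$$2N\le4D\sqrt{3N}+O\big(C_1^{-2/3}N\big).$$

For large $C_1$ the last term is at most $N$. Hence $D\ge\sqrt{N/48}>c\sqrt{k/a}$ for a small enough $c$. $\square$

**Remark 3.** *With $a=4$ and $M=N$, this shows that the factor $\sqrt k$ in Theorem 7 is necessary. It also shows that the error in Theorem 5 has the right order. Take $a=8$, $\beta=1/k$ and the fractional schedule built in Theorem 7 for $M=N$. Then $\bar M+\beta\bar V\le8N$, so every rounding within this budget has error $\Omega(1/\sqrt\beta)$.*

## 7. On the NP-hardness of a smaller deviation

We now show that, unless P = NP, Theorem 6 cannot be improved in either parameter by any polynomial-time method.

**Theorem 11.** *There are absolute constants $c,K_0>0$ with the following property. Fix an integer $k\ge1$ and a rational $\varepsilon\in(0,1]$ with $k/\varepsilon\ge K_0$. Given a $k$-modal field, ranges and an integer $M$, it is NP-hard to distinguish between these two cases:*

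1. *some schedule with at most $M$ movements has deviation zero;*
2. *every schedule with at most $(1+\varepsilon)M$ movements has deviation greater than $c\sqrt{k/\varepsilon}$.*

### 7.1. Set splitting reduction

Say that signs $\chi_i\in\{\pm1\}$ *split* a set $S$ if $\sum_{i\in S}\chi_i=0$. The following is the result of Guruswami (2004), in the version with three occurrences given by Spielman and Zhang (2022).

**Theorem 12.** *There is a rational $\gamma\in(0,1)$ for which the following problem is NP-hard. Given $Q$ four-element subsets of $[N_0]$, with each element in at most three of them, decide whether some signs split all the sets, or all signs leave at least $\gamma Q$ sets unsplit.*

We delete unused elements, so that $N_0\le4Q$.

**Parameters.** Put $\eta=\gamma/336$. We will choose a small absolute constant $\delta\in(0,1)$, and then $K_0$ and $c$. If $k\ge7$, put $\iota=0$ and $\kappa=\lfloor(k-1)/6\rfloor$. If $k\le6$, put $\iota=1$ and $\kappa=1$. In both cases $\kappa\ge k/12$.

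Let $n$ be the largest even integer not exceeding $\delta\kappa/\varepsilon$. For large $K_0$ we have $n\ge\delta k/(24\varepsilon)$. Put

$$L=3n,\qquad R=L\lceil1/\varepsilon\rceil,\qquad N=nN_0,\qquad M=N(R+1),\qquad D=c\sqrt{k/\varepsilon}.$$

Replacing the set system by a constant number of disjoint copies, we may assume that $D\le\min(\varepsilon,\eta)N$. The collectors are the pairs $(i,j)\in[N_0]\times[n]$.

**Time.** The horizon consists of *periods* $1,\dots,2R$. Each period has $\kappa$ *rounds*, followed by one closing slot. Each round has one *test* for each set, and a test consists of three consecutive slots. Rounds are numbered $\rho=0,1,\dots$ across the whole horizon.

Choose rationals $c_{j\rho}\in[-1,1]$ within $1/(4n)$ of $\cos(2\pi j\rho/L)$. Put $\phi_{ij}(t)=c_{j\rho}$ if $t$ is the middle slot of a test, in round $\rho$, of a set containing $i$. Put $\phi_{ij}(t)=0$ otherwise.

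When $\iota=1$ we also need a staircase $h_i(t)$, which will make the outputs unimodal. It is 0 at the first slot of each period and 6 at the closing slot. In between, it rises by 1 at each of the two inner steps of every test of a set containing $i$, and is otherwise constant. It is thus nondecreasing within a period, and affine on the three slots of every test. When $\iota=0$, the terms containing $h_i$ below are absent.

**Outputs and ranges.** Every collector has positions $0,\dots,2R$. Position $x$ is *lit* during those of the periods $x$ and $x+1$ that exist. An unlit position has output 0. If $x$ is lit and $t$ lies in period $p$, put

$$F_{ij}(t,x)=1-13\eta+\iota\eta\big(h_i(t)+6(p-x)\big)+\eta(-1)^x\phi_{ij}(t). \tag{5}$$

These values lie in $[1-14\eta,1]$. The range at slot $t$ is the single value

$$u(t)=\sum_{i,j}\big(1-13\eta+\iota\eta(h_i(t)+3)\big).$$

The construction has polynomial size. A collector that moves once every two periods can stay lit, and it then keeps the parity of its position. This parity represents the sign of an element.

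**Lemma 13.** *The field is $k$-modal. If some signs split all the sets, there is a schedule with at most $M$ movements and deviation zero.*

*Proof.* If $\iota=1$, the output (5) is nondecreasing while $x$ is lit, so it has one peak. If $\iota=0$, it is constant while $x$ is lit, except at no more than $6\kappa$ isolated slots. Each of these adds at most one peak, for a total of at most $6\kappa+1\le k$.

Let $\chi$ split all the sets. In period $p$ the lit positions are $p-1$ and $p$. Place collector $(i,j)$ at the one with $(-1)^x=(-1)^j\chi_i$. It makes at most $R+1$ stops. Since $n$ is even, exactly half of the collectors have $p-x=1$. In a test of $S$, the last terms of (5) add up to $\eta\sum_j(-1)^jc_{j\rho}\sum_{i\in S}\chi_i=0$. Hence $P=u$. $\square$

### 7.2. Schedules with few extra movements

Fix a schedule with at most $(1+\varepsilon)M$ movements and $|P-u|\le D$. Let $\xi_{ij}(t)=(-1)^x$ if collector $(i,j)$ is at a lit position $x$ in slot $t$, and $\xi_{ij}(t)=0$ otherwise. An *event* of a collector is either a change of position inside a period, or a change of $\xi$ between two periods. Every change of $\xi$ is an event.

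**Lemma 14.** *There are at most $236\varepsilon NR$ events.*

*Proof.* Call the first and last slots of the periods *checkpoints*. Call a stop *full* if it contains four checkpoints at which its position is lit. The outputs of a full stop at the checkpoints add up to

$$w=4-52\eta+24\iota\eta\in[3,4].$$

For any other stop they add up to at most $w-\frac12$. The values of $u$ at the $4R$ checkpoints add up to $NRw$.

Let $m$ be the number of stops, and $m'$ the number that are not full. Since $D\le\varepsilon N$,

$$wm-\tfrac12m'\ge NRw-4\varepsilon NR .$$

Since $R\ge1/\varepsilon$, we also have $m\le(1+\varepsilon)N(R+1)\le NR+3\varepsilon NR$. These inequalities give $m'\le32\varepsilon NR$ and $m\ge NR-2\varepsilon NR$. So at least $NR-34\varepsilon NR$ stops are full.

A pair (collector, period) is *good* if the period is one of the two lit periods of a full stop of that collector, and *bad* otherwise. Of the $2NR$ pairs, at most $68\varepsilon NR$ are bad.

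Changes of position inside a period occur only in bad pairs. A period with $r\ge1$ such changes contains $r-1$ entire stops, none of them full. So there are at most $68\varepsilon NR+m'\le100\varepsilon NR$ events of this kind.

In two consecutive good periods, the positions are equal or differ by 2, and $\xi$ does not change. So each event between periods is adjacent to a bad pair, and there are at most $136\varepsilon NR$ of them. $\square$

*Proof of Theorem 11.* By Lemma 13, it suffices to show that the schedule fixed above cannot exist when all signs leave at least $\gamma Q$ sets unsplit.

Group the rounds into $2R\kappa/L$ blocks of $L$ consecutive rounds. By Lemma 14, the number $s$ of events in some block satisfies

$$s\le118\,\varepsilon NL/\kappa\le354\,\delta N\le1416\,\delta nQ. \tag{6}$$

Index the rounds of this block by their residues $\rho=0,\dots,L-1$ modulo $L$. For a set $S$, let $\tau(S,\rho)$ be the middle slot of its test in round $\rho$. For $j\in[n]$ define

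$$y^S_j(\rho)=y^S_{L-j}(\rho)=\frac14\sum_{i\in S}\xi_{ij}\big(\tau(S,\rho)\big),$$

and set the other coefficients to zero. Let $\Phi^S$ be the corresponding sum in Lemma 9. We need three estimates.

*The coefficients rarely change.* An event affects at most three sets, and two coefficients of each. So the numbers $s_S$ of changes satisfy $\sum_Ss_S\le6s$.

*Many coefficients start away from zero.* Let $U$ be the number of unlit collectors in the first slot of the block. Then $N-U\ge P\ge(1-13\eta)N-D$, so $U\le14\eta N\le56\eta nQ$. If we gave these collectors the sign $+1$, then for each $j$ at least $\gamma Q$ sets would be unsplit. Each unlit collector and each event affects at most three pairs $(S,j)$. Hence $y_j^S(0)\ne0$ for at least $\gamma nQ-3U-3s\ge\gamma nQ/2-3s$ pairs with $j\in[n]$. A nonzero coefficient has size at least $1/4$, so

$$\sum_S\sum_{j=1}^{L-1}|y^S_j(0)|^2\ge\frac{\gamma nQ}{16}-\frac{3s}{8}. \tag{7}$$

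*The sums $\Phi^S$ are small.* Let $\tau=\tau(S,\rho)$, and let $\nu_{S\rho}$ be the number of collectors that change position during this test. These changes are events, so $\sum_{S,\rho}\nu_{S\rho}\le s$. Since $u$ is affine on the three slots of the test,

$$\Big|P(\tau)-\tfrac12\big(P(\tau-1)+P(\tau+1)\big)\Big|\le2D .$$

By (5), a collector that does not change position contributes exactly $\eta\,\xi_{ij}(\tau)\phi_{ij}(\tau)$ to this expression. The contribution of any other collector differs from that value by at most 2. Therefore

$$\Big|\sum_{j\in[n]}\sum_{i\in S}\xi_{ij}(\tau)c_{j\rho}\Big|\le\frac{2D+2\nu_{S\rho}}{\eta}.$$

Replacing each $c_{j\rho}$ by its cosine changes the sum by at most 1, and turns it into $2\Phi^S(\rho)$. Hence $|\Phi^S(\rho)|\le D/\eta+1+\nu_{S\rho}/\eta$.

Now apply Lemma 9 to each set and add the results. By Hölder's inequality, $\sum_Ss_S^{2/3}\le(6s)^{2/3}Q^{1/3}$. Together with (7), this gives

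$$\frac{\gamma nQ}{16}-\frac{3s}{8}\le Q\Big(\frac D\eta+1\Big)\sqrt{3n}+\frac s\eta+O\big(s^{2/3}(nQ)^{1/3}\big).$$

Dividing by $nQ$ and using (6), we obtain

$$\frac{\gamma}{16}\le\Big(\frac D\eta+1\Big)\sqrt{\frac3n}+O\big(\delta^{2/3}\big).$$

Choose $\delta$ so that the last term is at most $\gamma/32$. Since $n\ge\delta k/(24\varepsilon)$,

$$D\ge\eta\left(\frac{\gamma}{32}\sqrt{\frac{\delta k}{72\,\varepsilon}}-1\right).$$

For large $K_0$ and small $c$, this contradicts $D=c\sqrt{k/\varepsilon}$. $\square$

## 8. Conclusions

For a $k$-modal field with known outputs, an $\varepsilon$ fraction of extra movements is enough to follow any feasible production range to within the output of $O(\sqrt{k/\varepsilon})$ collectors, however large the field is. Unless P = NP, this order is optimal for polynomial-time algorithms once $k/\varepsilon$ exceeds a constant. Under constant weather, the best average production with $M$ movements can be guaranteed at every instant with $(1+\varepsilon)(M+N)$ movements, up to the same error.

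The results are theoretical. We have not optimized the constants or tested the algorithms on plant data, and we do not address the exact complexity of MEC for a single collector. Three questions remain open. First, the rounding may introduce backward rotations, and we do not know the best bound for trackers that only move forward. Second, it controls the total number of movements, and a separate budget for each collector may force a larger error. Third, under constant weather we have shown that the dependence on $k$ is optimal, but not the dependence on $\varepsilon$.
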